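# Optimal estimation and selection of large precision matrices from high-frequency data under moment conditions

Claude

*Autonomous unpublished manuscript*

We study the inverse $\Omega$ of the integrated volatility matrix of $p$ assets. Prices are observed at nonrandom asynchronous times, with gaps at most $1/n$, under Gaussian microstructure noise. Spot variances need only $\beta\ge2$ bounded moments, and drifts $2\beta$. If $\Omega$ has bounded spectral norm and at most $d$ nonzero entries per row, a graphical lasso with learned asset-specific penalties has Frobenius error of order $(pd\log p)^{1/2}n^{-1/4}$, with no restriction on $p$. This rate is minimax for large $p$ when $2\le d\le\sqrt p$ and $d^2\log p/\sqrt n$ is small. Exact recovery of the zero pattern is much harder. If the integrated variances and the row $\ell_1$ norms of $\Omega$ are bounded, the signal strength it requires has exact order $p^{1/(4\beta-4)}(\log p/n)^{1/4}$ for $\beta\le3$ and $p^{3/(8\beta)}(\log p)^{1/8}n^{-1/4}$ for $\beta>3$, as long as these quantities are small. Small and zero noise levels are also covered.

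Keywords and phrases: High-frequency data, Precision matrix, Minimax rate, Moment conditions, Regularization, Sparsistency.

## 1. INTRODUCTION

The optimal portfolios of Markowitz [17] depend on the covariance of returns through its inverse, the precision matrix. Intraday prices make it possible to estimate this matrix over a single day. The prices are noisy and asynchronous, however, and in a large market a few assets may be extremely volatile for short periods.

Zou, Wang and Wu [25] inserted a realized volatility matrix into a SCAD-penalized Gaussian likelihood. Under moment conditions on the drift and volatility, their Theorem 3.1 gives a local maximizer whose Euclidean error is of order $n^{-1/6}$ with noise and $n^{-1/3}$ without, apart from the penalty bias. Their Theorem 3.2 states that this maximizer identifies the zero entries. Neither result tracks the number $p$ of assets.

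Under such moment conditions, Wang and Zou [23] obtained the entrywise rate $p^{2/\beta}n^{-1/6}$ for the volatility matrix and raised the question of optimal rates. Tao et al. [21] and Kim et al. [13] improved this to $p^{2/\beta}n^{-1/4}$, which requires $p=o(n^{\beta/8})$. Logarithmic dependence on $p$ is available when volatility is bounded uniformly over the assets, as in Tao et al. [22]. The robust estimators of Fan and Kim [7] and Shin et al. [20] address heavy-tailed returns, but [20] still assumes bounded drifts and spot variances.

For precision matrices, Brownlees et al. [1], Cai et al. [3] and Koike [14] developed high-frequency versions of the graphical lasso and of the CLIME estimator of Cai et al. [4]. Like the theory of Rothman et al. [19] and Lam and Fan [15] for independent samples, these results start from a covariance estimator that is accurate in all entries simultaneously.

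In this article we establish sharp high-dimensional counterparts of both theorems of [25]. We keep their moment conditions and add explicit bounds on the target matrix.

For estimation, we attain the Frobenius rate of the constant-volatility model for every $p$, when $\Omega$ is row-sparse with bounded spectral norm. The usual argument cannot give this result, because we also show that for $\beta=2$ no estimator of the volatility matrix is entrywise consistent once $p$ reaches order $n/\log n$.

For selection, we determine the minimax signal strength, including its logarithmic factors, when the integrated variances and the row $\ell_1$ norms of $\Omega$ are bounded. This yields a necessary and sufficient growth condition on $p$. With noise and $\beta=2$ the condition is $p=o(n/\log n)$, whereas the entrywise bounds above require $p=o(n^{1/4})$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

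## 2. METHODS

The log prices of $p\ge2$ assets satisfy
$$dX(t)=\mu(t)\,dt+\sigma(t)\,dB(t),\qquad 0\le t\le1,$$
where $B$ is a Brownian motion for a filtration $(\mathcal F_t)$ and $\mu,\sigma$ are progressively measurable. Put
$$c=\sigma\sigma^\top,\qquad \Sigma=\int_0^1c(t)\,dt,\qquad \Omega=(\omega_{ij})=\Sigma^{-1}.$$
These matrices may be random and may depend on $B$. An *edge* is a pair $i\ne j$ with $\omega_{ij}\neq0$. We observe
$$Y_i(t_{i,l})=X_i(t_{i,l})+\varepsilon_i(t_{i,l}).$$
The noise variances are at most $\kappa\ge0$, and the gaps between observations are at most $1/n$.

We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral, maximum column sum and entrywise matrix norms. Set
$$L=\log p,\qquad H=p^{1/(\beta-1)},\qquad D=p^{1/(2\beta)},$$
$$a_n=\max\Big\{n^{-1/2},\Big(\frac\kappa n\Big)^{1/4}\Big\},\qquad 
e_n=\max\Big\{\Big(\frac Hn\Big)^{1/2},\Big(\frac{\kappa HL}n\Big)^{1/4},\Big(\frac{\kappa D^3\sqrt L}n\Big)^{1/4}\Big\}.\tag{1}$$

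### 2.1 Filtered realized volatility matrices

For an integer $4\le m\le n$, let $\ell=1/m$ and $I_r=((r-1)\ell,r\ell]$. Let $y_{i,r}$ be the average of the observations of asset $i$ in $I_r$, and put $y_{i,r}=y_{i,1}$ for $r\le0$. Write $y_r$ for the vector of these averages, $\Delta y_r=y_{r+1}-y_r$, and $a\odot b=ab^\top+ba^\top$.

A *filter* is a sequence $F_r$ such that $F_{i,r}$ is a function of $y_{i,1},\dots,y_{i,r}$. The Itô product formula suggests estimating $\Sigma$ by
$$y_my_m^\top-y_2y_2^\top-\sum_{r=2}^{m-1}F_{r-1}\odot\Delta y_r.\tag{2}$$
We use two versions.

The *linear estimator* $\widetilde\Sigma$ takes $m=\lfloor a_n^{-2}\rfloor$ and $F=y$. It is a form of pre-averaging; see Jacod et al. [12] and Christensen et al. [5].

The *nonlinear estimator* $\widehat\Sigma$ takes
$$m=\lfloor H/e_n^2\rfloor,\qquad K=\lfloor\log_2(H/D^2)\rfloor,\qquad\delta_k=20\beta\,e_n2^{-k/2}.$$
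With the lag operator $(\mathsf Sy)_r=y_{r-1}$, define
$$A_k=2^{-k}\sum_{u=0}^{2^k-1}\mathsf S^u,\qquad G_k=\tfrac14A_k\big(3I-2\mathsf S^{2^k}-\mathsf S^{2^{k+1}}\big).$$
Since $A_kG_k=A_k^2-A_{k+1}^2$, we have $I=A_K^2+\sum_{k=0}^{K-1}A_kG_k$. The filter is
$$F=A_K^2y+\sum_{k=0}^{K-1}A_k\operatorname{soft}(G_ky,\delta_k),\tag{3}$$
where $\operatorname{soft}(z,\delta)=\operatorname{sgn}(z)(|z|-\delta)_+$ acts entrywise. This is a one-sided version of the translation-invariant denoising of Coifman and Donoho [6]. It reacts quickly only when the price moves quickly. The value of local tuning for integrated volatility was shown, for smooth volatility, by Reiß [18].

### 2.2 Regularization

*Estimation.* Some rows of $\widetilde\Sigma$ may be very inaccurate, and we do not know which. We therefore give each asset its own penalty and learn the penalties from the data. For $\lambda\in[0,\infty)^p$, let $\Omega(\lambda)$ be the unique solution of the convex problem
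$$\min_{0\prec\Theta\preceq MI}\ -\log|\Theta|+\operatorname{tr}(\widetilde\Sigma\Theta)+\sum_{i\ne j}(\lambda_i+\lambda_j)|\theta_{ij}|.\tag{4}$$
Let $g_i(\lambda)$ be the $\ell_1$ norm of row $i$ of $\Omega(\lambda)$ after deleting its $d$ entries of largest modulus.

Given $R>0$, let $\Pi$ be the Euclidean projection onto $\{\lambda\ge0:\|\lambda\|_2\le R\}$, and let $T=\lceil(pM/R)^2\rceil$. Starting from $\lambda^{(1)}=0$, define
$$\lambda^{(h+1)}=\Pi\Big(\lambda^{(h)}+\frac{R}{pM\sqrt T}\,g(\lambda^{(h)})\Big),\qquad \overline\Omega=\frac1T\sum_{h=1}^T\Omega(\lambda^{(h)}).\tag{5}$$
The spectral constraint follows Loh and Wainwright [16], and trimmed $\ell_1$ norms appear in Gotoh et al. [8]. The update is the online gradient method of Zinkevich [24]. Regret bounds have also been used for robust mean estimation, for example by Hopkins et al. [10].

*Selection.* Let $\mathbf e_j$ be the $j$th coordinate vector. In a variant of CLIME [4], let the $j$th column of $\check\Omega$ minimize $\|\widehat\Sigma w-\mathbf e_j\|_\infty$ subject to $\|w\|_1\le M$. We obtain $\widehat\Omega_\tau$ from $(\check\Omega+\check\Omega^\top)/2$ by setting to zero the off-diagonal entries of modulus at most $\tau$.

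## 3. ASYMPTOTIC PROPERTIES

Fix $\beta\ge2$ and $M\ge2$. We use the following conditions.

(A1) The noise variables are mutually independent and independent of $\mathcal F_1$, with $\varepsilon_i(t_{i,l})\sim N(0,\eta_i)$ and $\eta_i\le\kappa$.

(A2) For all $i$ and $t$, $E\,c_{ii}(t)^\beta\le M$ and $E|\mu_i(t)|^{2\beta}\le M$.

(A3) The observation times are nonrandom, and every interval $(t,t+1/n]\subset[0,1]$ contains an observation time of each asset.

(A4) Almost surely, $\Sigma$ is invertible, $\|\Omega\|_2\le M$, and each row of $\Omega$ has at most $d$ nonzero entries.

(A5) Almost surely, $\Sigma$ is invertible, $\|\Omega\|_1\le M$, and $\max_i\Sigma_{ii}\le M$.

Conditions (A1)–(A3) are those of [25], with $n$ rescaled by a constant and the volatility moments imposed on the spot variances, as in [23]. We do not need continuous coefficients or a drift of bounded variation. Conditions (A4) and (A5) are additional. They hold for suitable $M$ and $d$ when $\Omega$ is a fixed matrix.

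**Theorem 3.1.** *Assume (A1)–(A4) and $a_n\le1/2$. For each $\alpha\in(0,1)$ there is $C=C(\alpha,M)$ such that, if $R\ge C\sqrt{p\log p}\;a_n$, then with probability at least $1-\alpha$,*
$$\|\overline\Omega-\Omega\|_F\le13M^2\sqrt d\,R.$$

The smallest admissible $R$ gives the rate $\sqrt{pd\log p}\,n^{-1/4}$ for fixed $\kappa>0$, and $\sqrt{pd\log p/n}$ for $\kappa=0$. The algorithm then solves $O(pn)$ convex problems. There is no restriction on $p$, no incoherence condition, and no upper bound on the eigenvalues of $\Sigma$.

The next theorem gives entrywise accuracy and sparsistency.

**Theorem 3.2.** *Assume (A1)–(A3), (A5) and $e_n\le1/2$. For each $\alpha\in(0,1)$ there is $C=C(\alpha,\beta,M)$ such that the following hold with probability at least $1-\alpha$.*

(i) *$\|\widehat\Sigma-\Sigma\|_{\max}\le Ce_n$.*

(ii) *For every $\tau\ge Ce_n$, we have $\|\widehat\Omega_\tau-\Omega\|_{\max}\le2\tau$. Every zero of $\Omega$ is a zero of $\widehat\Omega_\tau$, and every edge with $|\omega_{ij}|>2\tau$ is selected with the correct sign.*

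For the lower bounds, let $d\ge2$ and let $\mathcal P$ be the set of models satisfying (A1)–(A5) with $t_{i,l}=l/n$, $\eta_i=\kappa$, $X(0)=0$, continuous $\sigma$ and continuously differentiable $\mu$. These models also meet the regularity requirements of [25].

**Theorem 3.3.** *There are positive constants $c_0,n_0,p_0$, depending only on $\beta$, with the following properties.*

(i) *Suppose $p\ge p_0$, $2\le d\le\sqrt p$ and $d\sqrt{\log p}\,a_n\le1$. Every estimator of $\Omega$ has Frobenius error at least $c_0\sqrt{pd\log p}\,a_n$ with probability at least $1/4$ under some model in $\mathcal P$.*

(ii) *Suppose $n\ge n_0$, and let $\theta=c_0\min(e_n,1)$. Every estimator of the edge set is wrong with probability at least $1/4$ under some model in $\mathcal P$ whose edges all satisfy $|\omega_{ij}|\ge\theta$. Every estimator of $\Omega$, or of $\Sigma$, has entrywise error at least $\theta/2$ with probability at least $1/4$ under some model in $\mathcal P$.*

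**Corollary 3.4.** *Fix $\beta,M,\kappa$, let $p=p_n$, and consider the models satisfying (A1)–(A3) and (A5). The following are equivalent.*

(a) *$\Omega$ can be estimated uniformly consistently in $\|\cdot\|_{\max}$.*

(b) *For each fixed $\theta>0$, the edge set can be estimated uniformly consistently over the models whose edges satisfy $|\omega_{ij}|\ge\theta$.*

(c) *The dimension satisfies the condition in the last column below.*

| Case | Order of $e_n$ when $e_n\le1$ | Condition |
|---|---|---|
| $\kappa>0$, $2\le\beta\le3$ | $p^{1/(4\beta-4)}(\log p)^{1/4}n^{-1/4}$ | $p=o\{(n/\log n)^{\beta-1}\}$ |
| $\kappa>0$, $\beta>3$ | $p^{3/(8\beta)}(\log p)^{1/8}n^{-1/4}$ | $p=o\{(n/\sqrt{\log n})^{2\beta/3}\}$ |
| $\kappa=0$ | $p^{1/(2\beta-2)}n^{-1/2}$ | $p=o(n^{\beta-1})$ |

The first two terms of $e_n$ come from short volatility bursts after which prices return to their previous level. Such bursts can hide between observations or in the noise. The third term comes from a rapidly varying drift that masks covariation.

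## 4. DISCUSSION AND CONCLUSIONS

The two conclusions of [25] separate in high dimensions. Under (A1)–(A5), with $d$ and $\kappa>0$ fixed, the average squared error $p^{-1}\|\overline\Omega-\Omega\|_F^2$ tends to zero whenever $\log p=o(\sqrt n)$. If all edges have modulus at least $\theta$, thresholding $\overline\Omega$ at $\theta/2$ misclassifies at most $4\theta^{-2}\|\overline\Omega-\Omega\|_F^2$ entries. For fixed $\theta$, all but $o(p)$ entries can therefore be classified in this range. Classifying all of them requires the polynomial growth in Corollary 3.4.

The estimators use the bounds $\kappa$, $M$, $d$ and $\beta$ as inputs. We have not addressed data-driven tuning or numerical performance, and the constants are not optimized. The theorems also leave open the sharp dependence on $M$, the spectral norm rate for growing $d$, and the case of non-Gaussian noise.

## APPENDIX A. PROOFS

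Constants in $\lesssim$ depend only on $\beta$, $M$ and the confidence level. The notation $O_P$ is uniform in $n,p,d,\kappa$ and the model.

We use the Burkholder–Davis–Gundy (BDG) inequality and the exponential inequality
$$P(|N|\ge x,\ \langle N\rangle\le v)\le2\exp\{-x^2/(2v)\}.\tag{6}$$
Here $N$ is the terminal value of a continuous local martingale started at zero, or a sum of conditionally centered normal variables, and $\langle N\rangle$ is its predictable variation.

### A.1 An error decomposition

Write $y_r=x_r+\zeta_r$ for $1\le r\le m$, where $x_r$ and $\zeta_r$ are the block averages of the true prices and of the noise. Each block contains at least $n\ell/2$ observations of each asset. Hence the $\zeta_{i,r}$ are independent centered normal variables with variances at most $s^2=2\kappa m/n$. Norms of sequences are taken over the available indices in $\{1,\dots,m\}$.

Let $\mathcal D_k$ partition $[0,1]$ into consecutive intervals of length $2^k\ell$, the last possibly shorter. Define
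$$O_{i,k}(\gamma)=\Big(\sum_{I\in\mathcal D_k}\sup_{t,t'\in I}|X_i(t)-X_i(t')|^\gamma\Big)^{1/\gamma},\qquad V_i=\int_0^1c_{ii}^2\,dt.$$

Let $w_{j,r}(t)$ be the fraction of the observation times of asset $j$ in $I_r$ that are at least $t$. Then $x_{j,r}=X_j(0)+\int w_{j,r}\,dX_j$. For any sequence $f$,
$$\sum_{r=2}^{m-1}f_{r-1}\Delta x_{j,r}=\int_0^1f^{[j]}dX_j,\qquad f^{[j]}=\sum_{r=2}^{m-1}f_{r-1}(w_{j,r+1}-w_{j,r}).\tag{7}$$
On $I_r$, the function $f^{[j]}$ combines $f_{r-1}$ and $f_{r-2}$ with nonrandom nonnegative weights. The weights sum to at most one, and to exactly one if $3\le r\le m-1$.

Put $t_0=2\ell$, $t_1=1-\ell$, and
$$\Gamma_{ij}=\int_{t_0}^{t_1}(X_i-x_i^{[j]})\,dX_j,\qquad
\Xi_{ij}=\sum_{r=2}^{m-1}(x-F)_{i,r-1}\Delta x_{j,r},\qquad
N_{ij}=\sum_{r=3}^{m-1}\Delta F_{i,r-2}\,\zeta_{j,r}.$$
On $I_r$ the integrand of $\Gamma_{ij}$ is bounded by the oscillation $o_{i,r}$ of $X_i$ on $I_{r-2}\cup I_{r-1}\cup I_r$. Note that $\|o_i\|_\gamma\le3O_{i,0}(\gamma)$.

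**Lemma A.1.** *The estimator (2) minus $\Sigma$ equals $(\Gamma+\Xi+N)+(\Gamma+\Xi+N)^\top+\Upsilon$, where $|\Upsilon_{ij}|\lesssim b_i^2+b_j^2$ and*
$$b_i=O_{i,0}(4)+(\ell V_i)^{1/4}+\max_{r\in\{1,2,m-2,m\}}|\zeta_{i,r}|+\|y_i-F_i\|_\infty.$$

*Proof.* Summation by parts gives
$$\sum_{r=2}^{m-1}F_{r-1}\odot\Delta\zeta_r=F_{m-2}\odot\zeta_m-F_1\odot\zeta_2-N-N^\top.$$
Let $z=x_m-X(t_1)$ and $z'=X(t_0)-x_2$. By (7),
$$\sum_{r=2}^{m-1}x_{i,r-1}\Delta x_{j,r}=\int_{t_0}^{t_1}x_i^{[j]}dX_j+x_{i,1}z_j'+x_{i,m-2}z_j.$$
Combining these identities with Itô's formula for $XX^\top$ on $[t_0,t_1]$ gives the decomposition with
$$\begin{aligned}\Upsilon={}&(x_m-F_{m-2})\odot\zeta_m+\zeta_m\zeta_m^\top-(x_2-F_1)\odot\zeta_2-\zeta_2\zeta_2^\top\\
&+zz^\top+(X(t_1)-x_{m-2})\odot z+z'z'^\top+(x_2-x_1)\odot z'-\int_{[0,t_0]\cup[t_1,1]}c\,dt.\end{aligned}$$
The $i$th coordinate of each vector factor is $O(b_i)$. For the integral, use $2|c_{ij}|\le c_{ii}+c_{jj}$ and the Cauchy–Schwarz inequality. □

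### A.2 Proof of Theorem 3.1

*Step 1: the errors of $\widetilde\Sigma$.* Let $W=\widetilde\Sigma-\Sigma$. We show that, with probability at least $1-\alpha$, there is a vector $u\ge0$ with
$$|W_{ij}|\le u_i+u_j\ \text{ for all } i,j,\qquad\|u\|_2\lesssim\sqrt{pL}\,a_n.\tag{8}$$

Here $F=y$, $\ell\asymp a_n^2$ and $s^2\le2\ell$. Define
$$U_i=\ell+O_{i,0}(4)^4+\ell V_i+\ell\|\mu_i\|_{L^4}^4+\|\zeta_i\|_4^4.$$
Condition (A2) holds with $\beta=2$, so BDG gives $EU_i\lesssim\ell$. Therefore $\sum_iU_i\le C_1p\ell$ with probability at least $1-\alpha/2$, for a suitable constant $C_1$.

Lemma A.1 gives $\Upsilon_{ij}^2\lesssim U_i+U_j$. The drift part of $\Gamma_{ij}$ is at most $\|o_i\|_4\ell^{1/4}\|\mu_j\|_{L^4}\lesssim(U_iU_j)^{1/4}$ in modulus. Its martingale part has variation at most $\|o_i\|_4^2(\ell V_j)^{1/2}\lesssim U_i+U_j$.

Now condition on $\mathcal F_1$ and reveal the noise block by block. Then $\Xi_{ij}$ and $N_{ij}$ are sums of conditionally centered normal variables, with variations at most $s^2\|\Delta x_j\|_2^2$ and $s^2\|\Delta y_i\|_2^2$. Both are $O(U_i+U_j)$, because $\ell\|v\|_2^2\le\ell^{1/2}\|v\|_4^2$.

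On the event above, $\ell\le U_i+U_j\le2C_1p\ell$. Apply (6) to the three martingales, for all $p^2$ pairs and all $O(L)$ dyadic values in this range. Outside a further event of probability $\alpha/2$, we obtain $W_{ij}^2\lesssim L(U_i+U_j)$ for all $i,j$. This proves (8), with $u_i$ a constant multiple of $\sqrt{LU_i}$. We choose $C$ so that $\|u\|_2\le R$.

*Step 2: one convex problem.* Fix $\lambda\ge0$ with $\|\lambda\|_2\le R$, and let $Z=\Omega(\lambda)-\Omega$. Let $v_i$ and $v_i'$ be the $\ell_1$ norms of row $Z_i$ on and off the support of row $i$ of $\Omega$.

The function $-\log|\Theta|$ is $M^{-2}$-strongly convex on $0\prec\Theta\preceq MI$. Comparing the values of (4) at $\Omega(\lambda)$ and $\Omega$ gives
$$\frac{\|Z\|_F^2}{2M^2}\le-\operatorname{tr}(WZ)+2\langle\lambda,v-v'\rangle\le2\langle u-\lambda,v'\rangle+2\langle u+\lambda,v\rangle.$$
We have $v_i\le\sqrt d\,\|Z_i\|_2$. Since $Z$ and $\Omega(\lambda)$ agree off the support of $\Omega$, we also have
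$$g_i(\lambda)\le v_i'\le g_i(\lambda)+\sqrt d\,\|Z_i\|_2.$$
It follows that $\|Z\|_F^2/(2M^2)\le2\langle u-\lambda,g(\lambda)\rangle+6R\sqrt d\,\|Z\|_F$, and hence
$$\|\Omega(\lambda)-\Omega\|_F^2\le8M^2\langle u-\lambda,g(\lambda)\rangle+144M^4dR^2.\tag{9}$$

*Step 3: averaging.* We have $\|g(\lambda)\|_2\le\sqrt p\,\|\Omega(\lambda)\|_F\le pM$. Write $\nu=R/(pM\sqrt T)$. Since $\Pi$ is a contraction that fixes $u$,
$$2\nu\langle u-\lambda^{(h)},g(\lambda^{(h)})\rangle\le\|\lambda^{(h)}-u\|_2^2-\|\lambda^{(h+1)}-u\|_2^2+\nu^2p^2M^2.$$
The average of these inner products over $h\le T$ is thus at most $RpM/\sqrt T\le R^2$. By (9) and convexity, $\|\overline\Omega-\Omega\|_F^2\le152M^4dR^2$. □

### A.3 Proof of Theorem 3.2

Write $e=e_n$ and $q=24\beta^2$. The definitions give $2^K\asymp p^{1/(\beta(\beta-1))}$ and
$$\ell H\asymp e^2,\qquad s^2L\le2e^2,\qquad2^K\ell D^2\lesssim e^2,\qquad p^{1/q}+K\sqrt L\lesssim2^{K/2}.\tag{10}$$
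For a family $U=(U_i)_{i\le p}$ of random variables, define the norm $[\![U]\!]_v=(E\sum_i|U_i|^v)^{1/v}$. Then $\max_i|U_i|=O_P([\![U]\!]_v)$. We denote the martingale part of $X$ by $X^c$.

*Step 1: localization.* Stop $X$ when $\sum_i\int_0^t(c_{ii}^\beta+|\mu_i|^{2\beta})$ reaches $4Mp/\alpha$. By (A2), this changes the data and $\Sigma$ with probability at most $\alpha/2$. It suffices to prove (i) for the stopped process.

Hölder's inequality and $\Sigma_{ii}\le M$ give $V_i^{\beta-1}\lesssim\int c_{ii}^\beta$. Thus, almost surely and for each fixed $v$,
$$\sum_iV_i^v\lesssim H^v\quad(v\ge\beta-1),\qquad\sum_i\|\mu_i\|_{L^4}^v\lesssim D^v\quad(v\ge2\beta).\tag{11}$$
Put $Q_{i,I}=\int_Ic_{ii}$. Interpolating between the exponents one and two gives
$$\sum_{I\in\mathcal D_k}Q_{i,I}^u\lesssim(2^k\ell V_i)^{u-1},\qquad1\le u\le2.\tag{12}$$

*Step 2: oscillations.* We claim that, for $0\le k\le K$ and fixed $v\ge10\beta$,
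$$[\![O_k(\gamma)]\!]_v\lesssim(2^ke^2)^{1/2-1/\gamma}\quad(\gamma=5/2,\,4),\qquad[\![O_k(2)]\!]_v\lesssim p^{1/v}.\tag{13}$$

For nonnegative variables $Z_l$ adapted to $(\mathcal G_l)$ and fixed $u\ge1$, the convexity and Rosenthal inequalities (Burkholder [2], Hitczenko [9]) state that
$$E\Big(\sum_lE[Z_l\mid\mathcal G_{l-1}]\Big)^u\lesssim E\Big(\sum_lZ_l\Big)^u\lesssim E\Big(\sum_lE[Z_l\mid\mathcal G_{l-1}]\Big)^u+\sum_lEZ_l^u.$$
Take $u=v/\gamma$. Apply the right inequality to the $\gamma$th powers of the oscillations of $X_i^c$, then BDG, then the left inequality to the variables $Q_{i,I}^{\gamma/2}$. The martingale contribution to $E\,O_{i,k}(\gamma)^v$ is at most a constant times
$$E\Big(\sum_IQ_{i,I}^{\gamma/2}\Big)^{v/\gamma}\lesssim E(2^k\ell V_i)^{v(1/2-1/\gamma)}.$$
The drift contributes at most $(2^k\ell)^{1-1/\gamma}\|\mu_i\|_{L^4}$ to $O_{i,k}(\gamma)$. Summing over $i$ and using (10) and (11) proves (13).

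*Step 3: simultaneous bounds for integrals.* Add all the noise variables to $\mathcal F_0$. By (A1), $B$ remains a Brownian motion. Suppose that $f_{ij}$ is predictable and $|f_{ij}|\le\phi_{i,r}$ on $I_r$. For $\gamma\in\{4,6\}$ we claim that
$$\max_{i,j}\Big|\int f_{ij}\,dX_j\Big|\lesssim O_P\big(e^{2/\gamma}[\![\,\|\phi\|_\gamma]\!]_q\big)+e2^{-K/2}\max_i\|\phi_i\|_2.\tag{14}$$

By Hölder's inequality and (12) with $u=\gamma/(\gamma-2)$, the martingale part has variation $O\{\|\phi_i\|_\gamma^2(\ell V_j)^{2/\gamma}\}$. BDG and the almost sure bound (11) then give
$$E\sum_{i,j}\Big|\int f_{ij}\,dX_j^c\Big|^q\lesssim E\Big[\sum_i\|\phi_i\|_\gamma^q\sum_j(\ell V_j)^{q/\gamma}\Big]\lesssim e^{2q/\gamma}[\![\,\|\phi\|_\gamma]\!]_q^q.$$
The drift part is $O(\sqrt\ell\,D\|\phi_i\|_2)$. Together with (10), this proves (14).

Taking $\phi=o$ and $\gamma=4$, we conclude from (10), (13) and (14) that $\|\Gamma\|_{\max}=O_P(e)$.

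By (3), $\|y_i-F_i\|_\infty\le\sum_k\delta_k\lesssim e$. For each given $r$, $\max_i|\zeta_{i,r}|=O_P(s\sqrt L)=O_P(e)$. Hence $\max_ib_i=O_P(e^{1/2})$ and $\|\Upsilon\|_{\max}=O_P(e)$. It remains to bound $\Xi$ and $N$.

*Step 4: the thresholded coefficients.* We often omit the asset index. For $r\le0$, set $x_r=x_1$ and $\zeta_r=0$. Then $y=\tilde x+\zeta$, where $\tilde x_r=x_r+\zeta_11_{\{r\le0\}}$.

The kernel of $G_k$ is supported on lags below $3\cdot2^k$. Its sum is zero, its $\ell_1$ norm is $3/2$, and its squared $\ell_2$ norm is at most $2^{-k}$. Consequently
$$|G_k(\tilde x-x)|_r\le|\zeta_1|1_{\{1\le r<3\cdot2^k\}},\qquad\|G_kx\|_\gamma\lesssim2^{k/\gamma}O_k(\gamma).$$
In particular, for fixed $v\ge10\beta$,
$$[\![\,\|G_kx\|_{5/2}]\!]_v\lesssim2^{k/2}e^{1/5}.\tag{15}$$

Let $\xi_k=(|G_k\zeta|-\delta_k/2)_+$. A standard normal variable $Z$ satisfies $E(|Z|-t)_+^q\le\exp(-t^2/2)E|Z|^q$. By (10) and the choice of $\delta_k$, each entry of $\xi_k$ therefore has $L^q$ norm $O(e2^{-k/2}/p)$. Since $m\le p/e^2$, Minkowski's inequality gives
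$$[\![\,\|\xi_k\|_\gamma]\!]_q\lesssim2^{-k/2}e^{1-2/\gamma},\qquad\gamma=2,\,6.\tag{16}$$

If $|z|\le\delta/2$, then
$$|a-\operatorname{soft}(a+z,\delta)|\le|a|\wedge2\delta,\qquad|\operatorname{soft}(a+z,\delta)|\le(|a|-\delta/2)_+.$$
Apply these facts with $z$ equal to $G_k\zeta$ truncated at $\pm\delta_k/2$, and use that soft thresholding is 1-Lipschitz. We obtain
$$|\operatorname{soft}(G_ky,\delta_k)|\le(|G_kx|-\delta_k/2)_++|\zeta_1|1_{\{1\le r<3\cdot2^k\}}+\xi_k.\tag{17}$$
We also obtain $G_k\tilde x-\operatorname{soft}(G_ky,\delta_k)=v_k+v_k'$, where
$$|v_k|\le(|G_kx|\wedge2\delta_k)+\xi_k,\qquad|v_k'|\le2\delta_k1_{\{1\le r<3\cdot2^k\}},$$
and the $r$th entries of $v_k$ and $v_k'$ depend only on the first $r$ blocks. Thus, for $r\ge1$,
$$x-F=\sum_{k<K}A_kv_k+\sum_{k<K}A_kv_k'-A_K^2\zeta.\tag{18}$$

*Step 5: the term $\Xi$.* We treat the three parts of (18) in turn.

(a) Let $f=\sum_kA_kv_k$. Each $A_k$ is a contraction in every $\ell_\gamma$ norm on sequences that vanish for $r\le0$. By (15),
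$$[\![\,\|\,|G_kx|\wedge2\delta_k\|_6]\!]_q\lesssim\delta_k^{7/12}\,[\![\,\|G_kx\|_{5/2}]\!]_{5q/12}^{5/12}\lesssim2^{-k/12}e^{2/3}.$$
With (16), this gives $[\![\,\|f\|_6]\!]_q\lesssim e^{2/3}$.

Next we show that $\max_i\|f_i\|_2=O_P(2^{K/2})$. The drift contributes $O(2^k\sqrt\ell\,D)=O(2^{k/2})$ to $\|G_kx\|_2$. The martingale part of $(G_kx)_r$ has the form $z_r=\int\varpi_r\,dX^c$. Here $\varpi_r$ is nonrandom, $|\varpi_r|\le3/2$, and at any time at most $3\cdot2^k$ of the $\varpi_r$ are nonzero.

The function $\varphi(z)=\delta_k^2\{(1+z^2/\delta_k^2)^{1/2}-1\}$ satisfies $|\varphi'|\le\delta_k$, $\varphi''\le1$ and $z^2\wedge4\delta_k^2\le12\varphi(z)$. Itô's formula gives
$$\sum_r\varphi(z_r)\le C2^k+\int h\,dX^c,$$
with $h$ predictable and $|h|\lesssim2^k\delta_k$. By (6), simultaneously for all $i\le p$ and $k<K$, the right side is $O_P\{2^k(1+\delta_k\sqrt L)\}=O_P(2^k+L)$. Taking square roots, summing over $k$, and using (10) and (16) gives the asserted bound on $\|f_i\|_2$.

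By (7) and (14) with $\gamma=6$, the contribution of $f$ to $\|\Xi\|_{\max}$ is $O_P(e)$.

(b) Extend $v_k'$ by zero beyond $m$. The sequence $A_kv_k'$ vanishes outside $1\le r<4\cdot2^k$, and its total variation is at most $2^{1-k}\|v_k'\|_1\le12\delta_k$. Summation by parts bounds its contribution to $\Xi_{ij}$ by a constant times $\delta_kO_{j,k}(4)$. By (13), the total contribution is $O_P(e^{3/2}\sum_k2^{-k/4})=O_P(e)$.

(c) Given $X$, the contribution of $A_K^2\zeta_i$ to $\Xi_{ij}$ is centered normal. Applying the adjoint of $A_K$ to the increments of $x_j$ produces $2^{-K}$ times differences of $x_j$ over at most $2^K$ blocks. The conditional standard deviation is therefore $O\{s2^{-K/2}O_{j,K}(2)\}$. The maximum over $i,j$ is $O_P(s\sqrt L\,2^{-K/2}p^{1/q})=O_P(e)$.

*Step 6: the term $N$.* By (6), with the noise revealed block by block, it suffices to show that
$$s\sqrt L\max_i\|\Delta F_i\|_2=O_P(e).\tag{19}$$
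We use the identity $(I-\mathsf S)A_k=2^{-k}(I-\mathsf S^{2^k})$. By (17), the thresholded terms of (3) contribute to $\|\Delta F\|_2$ at most a constant times
$$\sum_{k<K}2^{-k}\Big(\delta_k^{-1/4}\|G_kx\|_{5/2}^{5/4}+2^{k/2}|\zeta_1|+\|\xi_k\|_2\Big).$$
By (15), the first term in the bracket has $[\![\cdot]\!]_q$ norm $O(2^{3k/4})$. With (16), the maximum of this sum over the assets is $O_P(1)$.

The term $A_K^2\tilde x$ contributes $O\{2^{-K/2}(O_K(2)+|\zeta_1|)\}$, whose maximum is also $O_P(1)$.

Finally, the kernel of $(I-\mathsf S)A_K^2$ has squared $\ell_2$ norm $2\cdot8^{-K}$ and $\ell_1$ norm at most $2$. Gaussian concentration gives
$$\max_i\|\Delta A_K^2\zeta_i\|_2=O_P\big(s\sqrt m\,8^{-K/2}+s\sqrt L\big).$$
Now (19) follows from $s\sqrt L\lesssim e$ and
$$s^2\sqrt{mL}\,8^{-K/2}\lesssim\frac{\kappa D^3\sqrt L}{ne^3}\le e.$$
By Lemma A.1, this proves (i).

*Step 7: the precision matrix.* Return to the original process and put $\epsilon=\|\widehat\Sigma-\Sigma\|_{\max}$. The true column $\omega_j$ is feasible, so $\|\widehat\Sigma\check\omega_j-\mathbf e_j\|_\infty\le M\epsilon$. Hence $\|\Sigma\check\omega_j-\mathbf e_j\|_\infty\le2M\epsilon$, and multiplication by $\Omega$ gives $\|\check\Omega-\Omega\|_{\max}\le2M^2\epsilon$. Symmetrization preserves this bound, which is at most $\tau$ after enlarging $C$. Thresholding gives (ii). □

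### A.4 Proof of Theorem 3.3

If two centered normal laws have covariance matrices $C_0,C_1\succeq vI$, their symmetrized Kullback–Leibler divergence is
$$\tfrac12\|C_0^{-1/2}(C_1-C_0)C_1^{-1/2}\|_F^2\le\|C_1-C_0\|_F^2/(2v^2).\tag{20}$$
We also use Fano's inequality. If $J$ laws have divergence at most $\mathcal K$ from a common law, any rule for identifying them has average error probability at least $1-(\mathcal K+\log2)/\log J$. Below, $\epsilon>0$ is a sufficiently small constant depending on $\beta$.

**Part (i).** Let $k=\lfloor p/(2d-2)\rfloor$. Form $d-1$ left groups and $d-1$ right groups of $k$ assets each, and join each left group to each right group by a perfect matching. Every such graph has maximal degree $d-1$ and $N=k(d-1)^2\asymp pd$ edges.

There are at least $(k/3)^N$ such graphs. At most $2^Nk^{N/2}$ of them share $N/2$ or more edges with a given one. For large $p$, greedy selection thus yields $J$ graphs, any two sharing fewer than $N/2$ edges, with $\log J\gtrsim NL$.

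For each adjacency matrix $A$, take zero drift and constant volatility with $\Omega=I+\vartheta A$ and $\vartheta=\epsilon\sqrt L\,a_n$. Since $d\vartheta\le\epsilon$, these models lie in $\mathcal P$.

As in [22], we diagonalize in time. The matrix $((l\wedge l')/n)_{l,l'\le n}$ has eigenvalues
$$\nu_l=\Big\{4n\sin^2\frac{(2l-1)\pi}{4n+2}\Big\}^{-1}\lesssim n/l^2,$$
so the data are equivalent to independent $N(0,\nu_l\Sigma+\kappa I)$ vectors. By (20), the divergence from the model with $\Sigma=I$ is at most a constant times
$$\|\Sigma-I\|_F^2\sum_{l\le n}\Big(\frac{\nu_l}{\nu_l+\kappa}\Big)^2\lesssim N\vartheta^2a_n^{-2}=\epsilon^2NL.$$
The precision matrices are at least $\vartheta\sqrt N$ apart in Frobenius norm. Fano's inequality proves (i).

**Part (ii).** We give two constructions. In both, a pair of assets is chosen at time zero, uniformly from $\lfloor p/2\rfloor$ disjoint pairs, and is labelled $1,2$. The other assets are independent standard Brownian motions. The matrix $c(t)$ will be continuous and positive definite, so the models can be written with $\sigma=c^{1/2}$ and a $p$-dimensional Brownian motion.

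*First construction: hidden bursts.* Let $\psi(t)=|\sin2\pi t|$, and let $W_0,W_1,W_2$ be independent Brownian motions. A *burst* is the process $\Phi=(\Phi_1,\Phi_2)$, started at zero, with
$$d\Phi_a=\psi\,dW_0\ \text{ on }[0,\tfrac12],\qquad d\Phi_a=\psi\sqrt{|\Phi_a|\wedge1}\,dW_a\ \text{ on }[\tfrac12,1].$$
Its spot variances are at most one, and its covariation $[\Phi_1,\Phi_2]_1$ is exactly $1/4$.

Call the burst *hidden* if $\Phi(1)=0$ and $|\Phi_a(t)|\le1$ for all $a,t$. This event has probability $\pi_0>0$. Indeed, on the second half $|\Phi_a|$ is a time-changed Feller diffusion until it reaches one. Started at $z\le1/10$, it is absorbed at zero in the available time, without reaching one, with probability at least $\exp(-8z)-z>1/3$.

Let $n_0=\lceil8/\pi_0\rceil$ and
$$J=\lceil H\rceil\wedge\Big\lfloor\frac n{n_0}\Big\rfloor,\qquad b=\Big(1+\Big\lfloor\sqrt{\kappa n\log J/J}\Big\rfloor\Big)\wedge\Big\lfloor\frac n{n_0J}\Big\rfloor,$$
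$$N=\lfloor n/(bJ)\rfloor\ge n_0,\qquad h=\epsilon bJ/n,\qquad r=\lfloor\sqrt{N\pi_0/8}\rfloor\ge1.$$
Take $N$ consecutive periods, each made of $J$ slots of length $b/n$. For each period, choose a slot uniformly and draw a fair indicator $\chi_k\in\{0,1\}$, all independently and at time zero. If $\chi_k=1$, a process $Z=(Z_1,Z_2)$ moves during that slot as an independent copy of $\sqrt h\,\Phi$, rescaled in time. Elsewhere $Z$ is constant, and $Z(0)=0$.

Let $S=\sum_k\chi_k$, and take further independent Brownian motions $B_1,B_2$. Under hypothesis $\iota\in\{0,1\}$, put
$$X_1=B_1+Z_1,\qquad X_2=B_2+\rho B_1+Z_2,\qquad\rho=-h(S-\iota r)/4.$$
Then $\Sigma_{12}=\iota hr/4$.

Since $Nh\le\epsilon$, the $2\times2$ block of $\Sigma$ is within $O(\epsilon)$ of the identity. Thus (A4) and (A5) hold, and $|\omega_{12}|\ge|\Sigma_{12}|/2$. At a given time, a given asset is in a burst with probability at most $3/(Jp)$. Because $J^{\beta-1}\le2^{\beta-1}p$,
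$$\{Ec_{ii}(t)^\beta\}^{1/\beta}\le1+\epsilon^2+\epsilon J\{3/(Jp)\}^{1/\beta}\le1+4\epsilon.$$
Both models therefore belong to $\mathcal P$. The first has no edge. The second has one edge, of size at least a constant times
$$hr\asymp\sqrt{bJ/n}\gtrsim\min\Big[1,\max\big\{(H/n)^{1/2},(\kappa HL/n)^{1/4}\big\}\Big].\tag{21}$$

We now show that the two models cannot be distinguished. Let $\mathcal O$ denote the values of $Z$ plus noise on the grid. The data are a fixed function of $(\mathcal O,S-\iota r)$ and of independent variables whose law does not depend on $\iota$. It suffices to bound the total variation distance between $(\mathcal O,S)$ and $(\mathcal O,S-r)$.

Generate a burst path for every period, whether or not it is used, and condition on these paths. Consider a period whose path is hidden, and subtract the initial value of $Z$ from its observations. Let $Q_0$ and $Q_1$ be their laws given $\chi_k=0$ and $\chi_k=1$.

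If $b=1$, then $Q_0=Q_1$. Otherwise $Q_1$ is a uniform mixture of $J$ translates of $Q_0$. The translations have disjoint supports and a common squared length at most $2(b-1)h\le4\epsilon\kappa\log J$. The usual second moment calculation for a sparse signal (see Ingster and Suslina [11]) gives
$$\chi^2(Q_1,Q_0)\le(J^{4\epsilon}-1)/J\le1.$$
Thus the total variation distance is at most $1/2$, and there is a probability measure $Q$ with $Q_0,Q_1\ge Q/2$.

We may therefore generate such a period by tossing an extra fair coin and, on heads, drawing its observations from $Q$ regardless of $\chi_k$. Call the period *blind* in that case. The number $N'$ of blind periods is $\mathrm{Bin}(N,\pi_0/2)$.

Hidden bursts do not affect later periods. So, given the paths, the coins, $\mathcal O$ and the indicators of the other periods, $S$ is a constant plus a $\mathrm{Bin}(N',1/2)$ variable. This binomial law is unimodal with maximal mass at most $(N'+1)^{-1/2}$. Shifting it by $r$ changes it by at most $r(N'+1)^{-1/2}$ in total variation. The required distance is consequently at most
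$$r\,E(N'+1)^{-1/2}\le r(N\pi_0/2)^{-1/2}\le1/2.$$
Every estimator of the edge set thus errs with probability at least $1/4$ under one of the two models.

*Second construction: a masking drift.* Let
$$\vartheta=\epsilon\min\{1,(\kappa D^3\sqrt L/n)^{1/4}\},\qquad\nu=\epsilon D^2/\vartheta^2.$$
If $\kappa=0$, $p<16$ or $\nu>n$, the bound (21) is already at least a constant times $\vartheta$. We exclude these cases.

Take a smooth function $\Psi$ on $[0,\infty)$ with $\Psi(x)=x$ near zero and $\Psi=0$ on $[1,\infty)$. Put
$$X_1=B_1,\qquad X_2=B_2+Z,\qquad Z(t)=\vartheta\int_0^t\Psi'(\nu(t-u))\,dB_1(u).$$
Then $dZ=\vartheta\,dB_1+\mu_2\,dt$, where
$$\mu_2(t)=\vartheta\nu\int_0^t\Psi''(\nu(t-u))\,dB_1(u).$$
This drift is continuously differentiable because $\Psi''(0)=0$. It is centered normal with variance $O(\vartheta^2\nu)=O(\epsilon D^2)$. Averaging over the choice of the pair gives $E|\mu_i(t)|^{2\beta}\lesssim\epsilon^\beta$ for every asset. Moreover $\Sigma_{11}=1$, $\Sigma_{22}=1+\vartheta^2$ and $\Sigma_{12}=-\omega_{12}=\vartheta$. The model therefore lies in $\mathcal P$, and its edge set identifies the chosen pair.

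Given the pair, the data are normal, and
$$\operatorname{Cov}(B_1(t'),Z(t))=\frac\vartheta\nu\big\{\Psi(\nu t)-\Psi(\nu(t-t')_+)\big\},\qquad
|\operatorname{Cov}(Z(t'),Z(t))|\lesssim\frac{\vartheta^2}\nu1_{\{|t-t'|<1/\nu\}}.$$
Their covariance matrix differs from that of the model with $Z=0$ in $O(n^2/\nu)$ entries, each of size $O(\vartheta/\nu)$. By (20) with $v=\kappa$, the divergence is at most a constant times
$$\frac{n^2\vartheta^2}{\kappa^2\nu^3}=\frac{n^2\vartheta^8}{\epsilon^3\kappa^2D^6}\le\epsilon^5L.$$
For small $\epsilon$ the divergence is at most $L/8$. By Fano's inequality, the pair is misidentified with probability at least $1/4$.

Choosing the construction with the larger edge proves the assertion about edge sets. In both constructions, $\Sigma$ and $\Omega$ have the same support and comparable off-diagonal entries. An estimator of either matrix with entrywise error below $\theta/2$ would recover the edge set by thresholding. This proves the remaining assertion. □

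### A.5 Proof of Corollary 3.4

We have $D^3\le H$ exactly when $\beta\le3$. Comparing the terms in (1) gives the table and shows that (c) is equivalent to $e_n\to0$. If $e_n\to0$, Theorem 3.2 with $\tau=\sqrt{e_n}$ gives (a) and (b). Otherwise, Theorem 3.3(ii) along a subsequence excludes both. □
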